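\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}

\begin{document}

\title{Convex Hulls of Quadratically Parameterized Sets:\\
A Short Proof by Chords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the image $V=f(T)$ of a set $T\subseteq\re^n$ under a quadratic map
$f$. Nie proved that if $T$ is given by one quadratic equation or inequality,
then the first moment relaxation of $V$ has the same closure as $\conv(V)$,
and equals $\conv(V)$ when $T$ is compact. We give a short, self-contained
proof. It passes from one level set of the constraint to another along chords,
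and rests on the fact that $t^2+\beta t=1$ has a positive and a negative root.
It needs no moment theory, duality, rank reduction or homogenization.
Nie's results on two homogeneous constraints and on quadratic rational maps
are obtained as consequences.
\end{abstract}

\section{Introduction}

Minimizing a linear function over a set is the same as minimizing it over the
convex hull, so explicit descriptions of convex hulls are useful in
optimization. We consider sets of the form
\[
V=f(T)=\{(f_1(x),\ldots,f_m(x)):\, x\in T\},
\]
where the $f_i$ are polynomials and $T\subseteq\re^n$ is semialgebraic.
The description sought is a {\it semidefinite representation}, which exhibits
$\conv(V)$ or its closure as an affine image of the solution set of a linear
matrix inequality. Helton and Nie \cite{HN} constructed such representations
for a large class of convex sets, and Scheiderer \cite{Sch} showed that they
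do not always exist.

The moment method \cite{Las} supplies a candidate. When all the data are
quadratic, it replaces each product $x_ix_j$ by a new variable $X_{ij}$ and
weakens $X=xx^T$ to $X\succeq xx^T$. The main theorem of Nie
\cite[Theorem~2.1]{Nie} says that this relaxation is exact, up to closure,
when $T$ has one constraint. It is deduced there from the solution of the
quadratic moment problem by Fialkow and Nie \cite[Theorems~4.7, 4.8]{FN} and
the theorem of Bayer and Teichmann \cite{BT} on finitely supported measures.

The shortest earlier route known to us has two stages. First one homogenizes
and writes the moment matrix as a sum of rank one matrices, each of which
satisfies the constraint. This can be done by the rotation procedure of Sturm
and Zhang \cite{SZ}, by Pataki's rank bound \cite{Pat}, or by diagonalization
and random signs \cite{BN}; see \cite{AKW} for a general theory. Then one must
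show that the summands lying at infinity can be approximated from $T$.
Sturm and Zhang cover an inequality, and an equation that is strictly convex
or concave. For a general equation the second stage takes more work.
Xia, Wang and Sheu \cite[Theorem~3]{XWS} treat the directions at infinity by
an analysis of five cases, with a separate argument for constraints that do
not change sign. Joyce and Yang \cite{JY}, for a more general convex hull
theorem, determine the asymptotic cones of all quadrics.

In this paper we replace both stages by one lemma about a line (Section~2).
We take an {\it arbitrary} decomposition $X-xx^T=\sum_j u_ju_j^T$ and absorb
its terms one at a time. The idea is to let the value of the constraint
polynomial change along the way, since only its final value matters. Thus the
decomposition need not be adapted to the constraint, and neither the signature
of the constraint nor a Slater condition plays any role. We then derive the
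results of \cite{Nie} for two homogeneous constraints (Section~3) and for
quadratic rational maps (Section~4).

Several ingredients are borrowed. In homogeneous coordinates, our chord is the
plane rotation of Sturm and Zhang \cite{SZ}, applied to the vectors $(1,x)$
and $(0,u)$; theirs is the closest earlier work. Wang and
K{\i}l{\i}n\c{c}-Karzan \cite[Lemma~3]{WK} also split a point along a chord of
a quadric, in a direction determined by a matrix pencil. The squared slack
variable that turns an inequality into an equation is standard, and is used in
\cite{XWS}. Our contribution is the induction through level sets, together
with the perturbation that handles all degenerate directions at once.

\bigskip
{\it Notations} \,
For symmetric matrices, $A\bullet B=\operatorname{tr}(AB)$, and $A\succeq B$
(resp.\ $A\succ B$) says that $A-B$ is positive semidefinite (resp.\ definite).
A bar denotes closure. As in \cite{Nie}, we put
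\[
S(q)=\{x:\, q(x)\geq 0\},\qquad E(q)=\{x:\, q(x)=0\}.
\]
Two textbook facts are used: a positive semidefinite matrix is a finite sum of
matrices $uu^T$, and the convex hull of a compact subset of $\re^m$ is compact.

\section{One quadratic constraint}

For a polynomial $p(x)=c+d^Tx+x^TPx$ with $P$ symmetric, define its quadratic
part and its linearization by
\[
\hat p(u)=u^TPu,\qquad p[x,X]=c+d^Tx+P\bullet X .
\]
For vector valued $p$ these are taken componentwise. Note that
\begin{equation}\label{eq:lin}
p[x,X]=p(x)+\sum_{j=1}^r\hat p(u_j)
\qquad\text{if}\qquad X=xx^T+\sum_{j=1}^r u_ju_j^T .
\end{equation}
Let $f:\re^n\to\re^m$ and $q:\re^n\to\re$ be polynomial maps of degree at most
two. The moment relaxations of $f(S(q))$ and $f(E(q))$ are
\begin{align*}
\mc{W}_{in}&=\{f[x,X]:\ X\succeq xx^T,\ q[x,X]\geq 0\},\\
\mc{W}_{eq}&=\{f[x,X]:\ X\succeq xx^T,\ q[x,X]=0\}.
\end{align*}
They are convex, because $X\succeq xx^T$ is equivalent to the linear matrix
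inequality
$\left[\begin{smallmatrix}1&x^T\\ x&X\end{smallmatrix}\right]\succeq 0$.

\begin{theorem}[{\cite[Theorem~2.1]{Nie}}]\label{thm:main}
Let $V=f(T)$, and suppose that either
\begin{itemize}
\item[(i)] $T=S(q)$ and $\mc{W}=\mc{W}_{in}$, or
\item[(ii)] $T=E(q)$ with $\deg q=2$, and $\mc{W}=\mc{W}_{eq}$.
\end{itemize}
Then $\overline{\conv(V)}=\overline{\mc{W}}$. If $T$ is compact, then
$\conv(V)=\mc{W}$.
\end{theorem}

In \cite{Nie} the polynomial $q$ is simply called quadratic. In (ii) this has
to mean degree two: for nonconstant affine $q$ and $f=q^2$, one gets $V=\{0\}$
but $\mc{W}_{eq}=[0,\infty)$. The same exception occurs in \cite{XWS}.
The trivial equation $q\equiv0$ is covered by (i).

For the proof we consider all level sets of $q$ together. For $\alpha\in\re$,
let
\[
K(\alpha)=\overline{\conv\{f(x):\, q(x)=\alpha\}} .
\]

\begin{lemma}\label{lem:chord}
If $\deg q=2$, then $K(\alpha)+\hat f(u)\subseteq K(\alpha+\hat q(u))$ for all
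$\alpha\in\re$ and $u\in\re^n$.
\end{lemma}

\begin{proof}
The set on the right is closed and convex, so it is enough to show that
\begin{equation}\label{eq:step}
f(x)+\hat f(u)\in K\big(q(x)+\hat q(u)\big)\qquad\text{for all }x,u\in\re^n .
\end{equation}
Put $a=\hat q(u)$ and expand along the line through $x$ with direction $u$:
\[
q(x+tu)=q(x)+bt+at^2,\qquad f(x+tu)=f(x)+tv+t^2\hat f(u).
\]

Suppose first that $b=\beta a$ for some $\beta\in\re$, as is the case whenever
$a\neq0$. The equation $t^2+\beta t=1$ has roots $t_-<0<t_+$, and at these
roots
\[
q(x+t_\pm u)=q(x)+\hat q(u),\qquad
f(x+t_\pm u)=f(x)+\hat f(u)+t_\pm\big(v-\beta\hat f(u)\big).
\]
So $f(x)+\hat f(u)$ lies on the segment joining the two points
$f(x+t_\pm u)$, which proves \eqref{eq:step}.

Otherwise $a=0$ and $b\neq0$. As $\hat q$ is a nonzero polynomial, there are
$u_k\to u$ with $\hat q(u_k)\neq0$. The points $x_k=x-b^{-1}\hat q(u_k)\,u$
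tend to $x$ and satisfy $q(x_k)+\hat q(u_k)=q(x)$. By the first case,
$f(x_k)+\hat f(u_k)\in K(q(x))$. Letting $k\to\infty$ gives \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $X=xx^T$ shows that $V\subseteq\mc{W}$, so $\conv(V)\subseteq\mc{W}$.
If $T$ is compact, then $\conv(V)$ is closed. Both assertions therefore follow
once we prove $\mc{W}\subseteq\overline{\conv(V)}$. Let $(x,X)$ satisfy the
constraints defining $\mc{W}$, and write $X-xx^T=\sum_{j=1}^r u_ju_j^T$ in any
way.

In case (ii), start from $f(x)\in K(q(x))$ and apply Lemma~\ref{lem:chord} to
$u_1,\ldots,u_r$ in turn. By \eqref{eq:lin},
\[
f[x,X]=f(x)+\sum_j\hat f(u_j)\ \in\
K\Big(q(x)+\sum_j\hat q(u_j)\Big)=K(0)=\overline{\conv(V)} .
\]

In case (i), add a variable $s$ and use $\tilde q(y,s)=q(y)-s^2$ and
$\tilde f(y,s)=f(y)$ in place of $q$ and $f$. Then $\deg\tilde q=2$ and
$\tilde f(E(\tilde q))=V$. The same argument, with starting point
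$\big(x,\sqrt{q[x,X]}\big)$ and directions $(u_j,0)$, ends at level $0$ and
again gives $f[x,X]\in\overline{\conv(V)}$.
\end{proof}

The limit in Lemma~\ref{lem:chord} cannot be avoided, as the next example
shows.

\begin{exm}
Let $q(x)=x_2-x_1^2$, $T=E(q)$ and $f(x)=(x_2,x_2^2)$, so that
$V=\{(s,s^2):s\geq0\}$. For $x=0$ and $u=(0,1)$ we have $a=0$ and $b=1$.
The point $f(x)+\hat f(u)=(0,1)$ belongs to $\mc{W}_{eq}$ but not to
$\conv(V)$. If $u$ is perturbed to $(\epsilon,1)$, the proof moves $x$ to
$(0,\epsilon^2)$. The new line meets the parabola $T$ at the two roots of
$t^2-\epsilon^{-2}t=1$. This chord yields
$(\epsilon^2,1+\epsilon^4)\in\conv(V)$, which tends to $(0,1)$ as
$\epsilon\to0$.
\qed
\end{exm}

\section{A pair of homogeneous constraints}

Let $A_1,\ldots,A_m,B_1,B_2$ be symmetric $n\times n$ matrices, and let each of
$I_1,I_2$ be a point $\{c_j\}$ or a half-line $[c_j,\infty)$. The four cases
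studied in \cite[Section~3]{Nie} can be written together as
\begin{align*}
T&=\{x:\ x^TB_1x\in I_1,\ x^TB_2x\in I_2\},\\
V&=\{(x^TA_1x,\ldots,x^TA_mx):\ x\in T\},\\
\mc{H}&=\{(A_1\bullet X,\ldots,A_m\bullet X):\
X\succeq0,\ B_1\bullet X\in I_1,\ B_2\bullet X\in I_2\}.
\end{align*}

\begin{theorem}[{cf.\ \cite[Theorem~3.1]{Nie}}]\label{thm:two}
If $\mu_1B_1+\mu_2B_2$ is definite for some $\mu_1,\mu_2\in\re$, then
$\conv(V)=\mc{H}$.
\end{theorem}

\begin{proof}
The set $\mc{H}$ is convex and contains $V$. For the reverse inclusion, it
suffices to write each feasible $X$ as a convex combination of matrices $xx^T$
with $x\in T$. If $X=0$, take $x=0$. Otherwise, rescale $(\mu_1,\mu_2)$ so
that $P=\mu_1B_1+\mu_2B_2$ satisfies $P\succ0$ and $P\bullet X=1$.
By symmetry we may assume $\mu_1\neq0$. Put
\[
B=B_2-(B_2\bullet X)P,\qquad N=\{x:\ x^TPx=1,\ x^TBx=0\}.
\]
Every $x\in N$ has $x^TPx=P\bullet X$ and $x^TB_2x=B_2\bullet X$, hence also
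$x^TB_1x=B_1\bullet X$. So $N\subseteq T$. Since $N$ is compact, so is
$D=\conv\{xx^T:x\in N\}$.

We have $B\bullet X=0$. Apply Theorem~\ref{thm:main} to $f(x)=xx^T$,
$q(x)=x^TBx$ and the pair $(0,X)$, using (ii) if $B\neq0$ and (i) if $B=0$.
It gives $X=\lim X_k$ with $X_k\in\conv\{xx^T:x^TBx=0\}$. Here
$P\bullet X_k\to1$, and every nonzero $x$ with $x^TBx=0$ is a multiple of a
point of $N$. Hence $X_k/(P\bullet X_k)\in D$ for large $k$, and so $X\in D$.
\end{proof}

\noindent
{\it Remark:} The sign conditions imposed on $\mu_1,\mu_2$ in \cite{Nie} were
not needed. This can also be seen from Pataki's bound \cite{Pat}, by holding
both $B_j\bullet X$ fixed.

\section{Quadratic rational maps}

Let $f$, $q$ and $T\neq\emptyset$ be as in Theorem~\ref{thm:main}. Let $f_0$ be
a polynomial of degree at most two that is positive on a dense subset of $T$,
and assume that $f/f_0$ extends to a continuous map $\rho:T\to\re^m$.
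Then $f_0\geq0$ and $f=f_0\rho$ on all of $T$. We describe the convex hull of
$U=\rho(T)$. Choose symmetric matrices $F_0,\ldots,F_m,G$ with
\[
f_i(x)=F_i\bullet M(x),\qquad q(x)=G\bullet M(x),\qquad\text{where }
M(x)=\begin{bmatrix}1&x^T\\ x&xx^T\end{bmatrix}.
\]
The relaxation used in \cite[Section~4]{Nie} is
\[
\mc{R}=\{(F_1\bullet Y,\ldots,F_m\bullet Y):\
Y\succeq0,\ F_0\bullet Y=1,\ G\bullet Y\geq0\},
\]
with $G\bullet Y=0$ as the last constraint when $T=E(q)$.

\begin{theorem}\label{thm:rat}
Under these assumptions, $\overline{\conv(U)}=\overline{\mc{R}}$. If $T$ is
compact and $f_0>0$ on $T$, then $\conv(U)=\mc{R}$.
\end{theorem}

\begin{proof}
If $x\in T$ and $f_0(x)>0$, then $Y=M(x)/f_0(x)$ shows that
$\rho(x)\in\mc{R}$. Thus $\conv(U)\subseteq\overline{\mc{R}}$. Under the
additional hypotheses, $\conv(U)$ is compact and contained in $\mc{R}$.
It remains to prove $\mc{R}\subseteq\overline{\conv(U)}$.

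Let $Y$ be feasible and fix $z\in T$. For $\epsilon>0$, the matrix
$Y+\epsilon M(z)$ is a positive multiple of a matrix
$\left[\begin{smallmatrix}1&x^T\\ x&X\end{smallmatrix}\right]$ with $(x,X)$
satisfying the constraints of $\mc{W}$. By Theorem~\ref{thm:main} for the map
$M$, it lies in the closed convex cone generated by $M(T)$. Letting
$\epsilon\to0$, we see that $Y$ does too. Hence $Y=\lim Y_k$, where each $Y_k$
is a finite sum $\sum_j\lambda_jM(z_j)$ with $\lambda_j\geq0$ and $z_j\in T$.
For such a sum,
\[
(F_1\bullet Y_k,\ldots,F_m\bullet Y_k)=\sum_j\lambda_jf_0(z_j)\,\rho(z_j),
\qquad F_0\bullet Y_k=\sum_j\lambda_jf_0(z_j).
\]
Since $F_0\bullet Y_k\to1$, the quotient of these two expressions lies in
$\conv(U)$ for large $k$, and it tends to
$(F_1\bullet Y,\ldots,F_m\bullet Y)$.
\end{proof}

\noindent
{\it Remark:} In \cite{Nie} it is also assumed that $\mu_1F_0+\mu_2G$ is
negative definite for some $\mu_1,\mu_2$, with $\mu_2\geq0$ in the inequality
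case. The feasible matrices $Y$ then form a compact set, and
Theorem~\ref{thm:rat} reads $\overline{\conv(U)}=\mc{R}$.

\end{document}
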